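# Asymptotically tight examples for Residual Random Greedy under matroid intersection constraints

Claude

*Autonomous unpublished manuscript*

*Keywords:* Submodular maximization, Analysis of algorithms, Matroid intersection, Curvature

## Abstract

Bérczi, Chandrasekaran, Király, and Pillai [1] extended Residual Random Greedy (RRGreedy) to monotone submodular maximization over the intersection of $k$ matroids. They proved an expected approximation factor of $1/(k+1)$ and conjectured the factor $1/(k-1+2\alpha)$ for functions of curvature $\alpha$. We prove two results on the limits of this algorithm. (1) For every fixed $\alpha\in(0,1]$, its worst expected factor on functions of curvature at most $\alpha$ is $1/(k+\alpha-o(1))$ as $k\to\infty$. Hence the conjecture is false for every fixed $\alpha\in(0,1)$ once $k$ is large, and the denominator $k+1$ is optimal up to an additive $o(1)$. (2) For every $k\ge2$ and unrestricted curvature, its factor is at most $1-e^{-1/k}$. For $k=2$, this is slightly below the computer-generated bound $13/33$. Our examples use partition matroids and weighted coverage functions, and they work however the algorithm breaks ties.

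## 1. Introduction

Let $f:2^{\mathcal N}\to\mathbb R_+$ be a set function with $f(\emptyset)=0$, and write $f(u|A):=f(A+u)-f(A)$. The function is monotone and submodular if $f(u|A)\ge f(u|B)\ge0$ whenever $A\subseteq B$ and $u\notin B$. Its curvature is
$$1-\min_{u:\,f(u)>0}\frac{f(u|\mathcal N-u)}{f(u)},$$
a number in $[0,1]$ that vanishes for linear functions. We consider the problem of maximizing such a function over the common independent sets of matroids $\mathcal M_1,\dots,\mathcal M_k$ on $\mathcal N$, and we denote the optimum value by $\mathrm{OPT}$.

The standard baseline is Greedy, which always adds a feasible element of largest marginal value. Its approximation factor is $1/(k+1)$ in general [2], and $1/(k+\alpha)$ for functions of curvature $\alpha$ [3]. Residual Random Greedy, proposed for one matroid by Buchbinder, Feldman, Naor, and Schwartz [4], looks further ahead. It computes a best completion of the current set with respect to the marginal values and adds a random element of that completion. Bérczi, Chandrasekaran, Király, and Pillai [1] extended it to $k$ matroids by allowing fractional completions. For a common independent set $A$, consider
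$$\max\Big\{\sum_{u\in\mathcal N-A}z(u)f(u|A)\ :\ z\in\bigcap_{\ell=1}^kP(\mathcal M_\ell/A)\Big\},\tag{LP($A$)}$$
where $P(\cdot)$ denotes the independent set polytope. Their algorithm, which we simply call RRGreedy, is shown in Fig. 1.

```
RRGreedy(M_1, ..., M_k, f)
  A ← ∅
  While A is not a maximal common independent set:
      Select a nonzero optimum solution z of LP(A)
      Draw u ∈ N − A with probability proportional to z(u)
      A ← A + u
  Return A
```
**Fig. 1.** The algorithm of [1] for $k$ matroids.

It is shown in [1] that RRGreedy has expected factor at least $1/(k+1)$. For two matroids it is also exact on linear functions, where Greedy may lose half of the optimum. This led the authors of [1] to conjecture the factor $1/(k-1+2\alpha)$, which would beat the guarantee of Greedy at every curvature below one. In this work we ask two questions. How far can the bound $1/(k+1)$ be improved? Does solving an LP in every iteration give the conjectured advantage when the curvature is bounded? We answer both for large $k$ and fixed positive curvature.

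### 1.1. Our contributions

Fix any *selection rule*, that is, any way of choosing among the nonzero optimum solutions of LP($A$). Let $\rho(k,\alpha)$ be the infimum of $\mathbb E[f(A)]/\mathrm{OPT}$ over instances with $k$ matroids and curvature at most $\alpha$, where $A$ is the output of RRGreedy. All of our results hold for every selection rule. The main one is the following family of examples.

**Theorem 1.1.** *There is a sequence $\varepsilon_k=O(k^{-0.475}\log k)$ with the following property. For all sufficiently large $k$ and all $\alpha\in[\varepsilon_k,1]$, there are $k$ partition matroids and a weighted coverage function $f$ of curvature at most $\alpha$ such that, under every selection rule,*
$$\mathbb E[f(A)]\le\frac{\mathrm{OPT}}{k+\alpha-\varepsilon_k}.$$
*When $k-3$ is a prime power, $\varepsilon_k=O((\log k)/k)$.*

We complement the examples with a guarantee, obtained by combining the exchange argument of [1] with an inequality of Conforti and Cornuéjols [3].

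**Theorem 1.2.** *For all $k\ge2$ and $\alpha\in[0,1]$, we have $\rho(k,\alpha)\ge1/(k+\alpha)$.*

The two theorems determine $1/\rho(k,\alpha)$ up to an additive error that tends to zero.

**Corollary 1.3.** *For every fixed $\alpha\in(0,1]$, we have $1/\rho(k,\alpha)=k+\alpha-o(1)$ as $k\to\infty$. For all sufficiently large $k$, the conjectured bound $\rho(k,\alpha)\ge1/(k-1+2\alpha)$ fails for every $\alpha\in[\varepsilon_k,1-\varepsilon_k)$. It also fails for $k=40$ and $\alpha=0.35$.*

In particular, a curvature that tends to zero with $k$ is enough to remove essentially all of the conjectured advantage over Greedy. The case $\alpha=1$ shows that the denominator $k+1$ in [1, Theorem 1.5] cannot be lowered by any positive constant independent of $k$. This is so even if the Lovász relaxation in that theorem is replaced by the weaker benchmark $\mathrm{OPT}$.

Theorem 1.1 gives no information for small $k$. In the appendix we describe a much simpler example that applies to every $k\ge 2$ when the curvature is unrestricted.

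**Theorem 1.4.** *For all $k\ge2$ and $\eta>0$, there are $k$ partition matroids and a weighted coverage function $f$ on which every execution of RRGreedy returns a set $A$ with $f(A)\le(1-e^{-1/k}+\eta)\,\mathrm{OPT}$.*

**Remark 1.5.** For two matroids, a maximum weight common independent set is an optimum solution of the LP [5]. The two-matroid algorithm of [1] is therefore RRGreedy with a particular selection rule. Theorem 1.4 lowers the upper bound on its factor from $13/33=0.3939\ldots$ to $1-e^{-1/2}=0.3934\ldots$. The improvement is small, but the proof needs no computer.

### 1.2. Related work

For one matroid, RRGreedy is a building block of the deterministic algorithm of Buchbinder, Feldman, and Garg [6]. For a partition matroid with unit capacities, Buchbinder, Feldman, Filmus, and Garg [7] showed that its factor lies between $0.5096$ and $19/33$. Their example provides several alternative elements in each part, and earlier random choices decide which one is used. We use the same general idea. For $k\ge2$, the closest earlier example that we know of is the $13/33$ example of [1].

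Our upper bounds concern the algorithm and not the problem. For fixed $k\ge2$, the local search of Lee, Sviridenko, and Vondrák [8] has factor $1/(k+\epsilon)$. Feldman and Ward [9] improved the denominator to $0.819k+O(\sqrt k)$, and Singer and Thiery [10] to $k/2+o(k)$. For linear functions, the integrality gap of the natural LP is $2$ for three matroids [11], and Cong and Zhao [12] bounded it by $k-1+1/k$ in general.

The classical examples with integrality gap $k-1$ are truncated projective planes [13,14]. They have a large fractional matching, although any two of their edges meet. Our blocks are modifications of these hypergraphs. Each block also contains a large integral matching, and the main new ingredient is the way in which different blocks interact.

### 1.3. Preliminaries

Our examples are matching problems in $k$-partite hypergraphs. The vertices are divided into $k$ *sides*. Each element of $\mathcal N$ is an edge with at most one vertex in each side, and parallel edges are allowed. Each side defines a partition matroid, and the common independent sets are the matchings. An element $u\notin A$ is *available* if $A+u$ is a matching. The *load* of a vertex under $z$ is the sum of $z(u)$ over the elements $u$ containing it. A vector $z\ge0$ is feasible for LP($A$) exactly when it is supported on available elements and all loads are at most one. We write $|z|:=\sum_uz(u)$.

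In a *weighted coverage function*, each element covers a set of items with non-negative weights, and $f(B)$ is the total weight covered by $B$. An item is *private* if only one element covers it. If the non-private items of each element $u$ weigh at most $\alpha f(u)$ in total, then the curvature is at most $\alpha$.

We use three known results.

**Lemma 1.6** ([1, Proposition 3.1])**.** *Let $I,Q$ be independent sets of a matroid, and let $\bot$ be a dummy element. There is a map $\phi:I\to Q+\bot$ such that $Q-\phi(u)+u$ is independent for all $u\in I$, every element of $Q$ has at most one preimage, and $\phi(u)=u$ for all $u\in I\cap Q$.*

To obtain the last property, apply the cited proposition after contracting $I\cap Q$, and extend the map by the identity.

**Lemma 1.7** (Conforti and Cornuéjols [3]; see [1, Lemma 2.4])**.** *Let $f$ be monotone and submodular with curvature at most $\alpha$. Let $A=\{u_1,\dots,u_m\}$ and $A_i=\{u_1,\dots,u_i\}$. For every $T\subseteq\mathcal N$,*
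$$f(T)\le\alpha f(A)+\sum_{u_i\in A\cap T}f(u_i|A_{i-1})+\sum_{o\in T-A}f(o|A).$$

**Lemma 1.8** (Baker, Harman, and Pintz [15])**.** *For all sufficiently large $x$, the interval $[x-x^{0.525},x]$ contains a prime.*

## 2. Hard instances for RRGreedy with bounded curvature

In this section we prove Theorem 1.1. The parameters of the construction are a prime power $q$, an integer $c\ge3$, integers $1\le J<d\le q/c$, and a real number $\tau\in[0,1]$. The number of matroids is $k:=q+c$. Define
$$\alpha_0:=\tau+\frac{(J+1)(1+\tau/c)}{d},\qquad\gamma:=\frac{\tau c(d-J)}{q},\qquad\Pi:=\prod_{j=0}^{J-1}\frac{c(d-j)}{q+c(d-j)},$$
and
$$D:=\frac{k+\gamma}{1+\Pi\,(1-J/d)\,(c+\gamma)/q}.\tag{1}$$

**Proposition 2.1.** *Suppose that $\alpha_0<\alpha\le1$ and $0<D'<D$. Then there are $k$ partition matroids and a weighted coverage function of curvature at most $\alpha$ on which RRGreedy has expected value at most $\mathrm{OPT}/D'$ under every selection rule.*

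We first explain the idea. Think of each element $u$ as being drawn at rate $z(u)$. The instance consists of many *blocks*, each containing $d$ disjoint valuable edges called *rows*. The LP prefers a family of *lines*, any one of which intersects all other elements of its block. Each row is destroyed at rate $q$ by the lines of its own block, and at a further rate $c$ by lines of another block. The total rate is therefore $k$.

A hit from outside leaves the lines of the block available. To keep the LP value equal to the value of the surviving rows, the marginal values of these lines must fall. Since only one of the $d$ rows is lost, they need to fall by only about a $1/d$ fraction, which costs little curvature. We provide for $J$ such hits, and a block rarely survives that many. The remaining curvature $\tau$ is spent on letting the chosen lines cover part of the value of the surviving rows. This adds $\gamma$ to the rate.

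### 2.1. The construction

#### 2.1.1. The hypergraph

There are $q$ *inner* sides, indexed by $x\in\mathbb F_q$, and $c$ *outer* sides, indexed by $s\in[c]$. Fix distinct $y_1,\dots,y_d\in\mathbb F_q$ and an injection $\pi:[d]\times[c]\to\mathbb F_q$. Define $\sigma:\mathbb F_q\to[c]$ by $\sigma(\pi(i,s)):=s$, and by $\sigma(b):=1$ for $b$ outside the image of $\pi$. The map $\sigma$ is onto.

Let $n$ be a large integer. Each block $X\in[n]$ has the following vertices:

- *points* $P_X(x,y)$ in inner side $x$, for $x,y\in\mathbb F_q$;
- *slope vertices* $S_X(a,s)$ in outer side $s$, for $a\in\mathbb F_q-\{0\}$ and $s\in[c]$;
- *gates* $G_X(i,s)$ in outer side $s$, for $i\in[d]$ and $s\in[c]$.

For a slope $a\ne0$ and an intercept $b\in\mathbb F_q$, define the line
$$L_X(a,b):=\{P_X(x,ax+b):x\in\mathbb F_q\}\cup\{S_X(a,s):s\ne\sigma(b)\}.$$
It has no vertex in outer side $\sigma(b)$. Block $X$ has three kinds of elements.

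1. For each $i\in[d]$, there is a *row*
$$o_{X,i}:=\{P_X(x,y_i):x\in\mathbb F_q\}\cup\{G_X(i,s):s\in[c]\}.$$
2. For each line $L_X(a,b)$ and each *stamp* $t\in[n]$, there is a *plain element* with vertex set $L_X(a,b)$.
3. For each line $L_X(a,b)$ with $b=\pi(i,s)$, each stamp $t\in[n]$, each *target* block $Y\ne X$, and each *label* $j\in\{0,\dots,J-1\}$, there is an *attacking element* with vertex set $L_X(a,b)+G_Y(i,s)$.

Plain and attacking elements are called *line elements*. Every element has at most one vertex in each side. The stamps serve only to break ties.

**Claim 2.2.** *A line element of $X$ shares exactly one point with each row of $X$, and it intersects every other line element of $X$.*

**Proof.** The equation $ax+b=y_i$ has exactly one solution because $a\ne0$. Two lines with different slopes share a point. Two lines $L_X(a,b)$ and $L_X(a,b')$ share $S_X(a,s)$ for any $s\notin\{\sigma(b),\sigma(b')\}$, and such an $s$ exists because $c\ge3$. □

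#### 2.1.2. The function

For $0\le j\le J$, let
$$W_j:=(d-j)\Big(1-\frac{j\tau}q\Big),\qquad\lambda_j:=\frac{W_j}q.$$
After $j$ hits from outside, $W_j$ will be the total marginal value of the surviving rows of a block, and $\lambda_j$ will be the marginal value of a line. For $j<J$ we have
$$0<W_j-W_{j+1}=\Big(1-\frac{j\tau}q\Big)+\frac{(d-j-1)\tau}q\le1+\frac\tau c.\tag{2}$$

For every block $X$ and every $0\le j<J$, create an item $r_{X,j}$ of weight $\lambda_j-\lambda_{j+1}$, and items $p_{X,j,1},\dots,p_{X,j,d}$ of weight $\tau/q$ each. They are covered as follows.

- The row $o_{X,i}$ covers $p_{X,j,i}$ for all $j$.
- Every line element of $X$ covers $r_{X,j}$ for all $j$.
- An attacking element with target $Y$ and label $j$ also covers $r_{Y,j}$ and $p_{Y,j,1},\dots,p_{Y,j,d}$.

So far, a row covers weight $J\tau/q\le\alpha_0$. By (2) and $\lambda_0=d/q$, a line element covers weight at most
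$$(J+1)\frac{1+\tau/c}{q}+\frac{\tau d}{q}=\alpha_0\lambda_0.$$
Since $\alpha_0<1$, we can give each element a private item so that every row has value $1$ and every line element has value $\lambda_0$. Let $f$ be the resulting coverage function. Its curvature is at most $\alpha_0$.

The rows form a matching and cover disjoint sets of items. Hence
$$\mathrm{OPT}\ge nd.\tag{3}$$

### 2.2. The execution of RRGreedy

#### 2.2.1. Regular sets

We now describe the sets that the algorithm will visit. Let $A$ be a matching of line elements. A block is *open* if $A$ contains none of its elements. The *level* $j(Y)$ of an open block $Y$ is the number of elements of $A$ with target $Y$. A row is *intact* if its block is open and no element of $A$ contains one of its gates. For an open block $X$, let $X^+$ be the next open block in the cyclic order on $[n]$. Thus $X\mapsto X^+$ permutes the open blocks, and it has no fixed point if at least two blocks are open.

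For each open block $X$ and each line $L_X(a,b)$, we declare one element on that line, with stamp $|A|+1$, to be *prescribed at $A$*. Put $Y:=X^+$.

- If $Y\ne X$, $j(Y)<J$, and $b=\pi(i,s)$ for some $s$ and some intact row $o_{Y,i}$, it is the attacking element with target $Y$ and label $j(Y)$.
- Otherwise, it is the plain element.

*Regular* sets are defined recursively. The empty set is regular, and $A+u$ is regular whenever $A$ is regular and $u$ is prescribed at $A$.

**Lemma 2.3.** *Every regular set $A$ is a matching of line elements from distinct blocks, with stamps $1,\dots,|A|$, and all elements prescribed at $A$ are available. If $X$ is an open block of level $j$, then:*

1. *$j\le J$, the elements of $A$ with target $X$ have labels $0,\dots,j-1$, and exactly $d-j$ rows of $X$ are intact;*
2. *$f(o|A)=1-j\tau/q$ for each intact row $o$ of $X$;*
3. *$f(u|A)\le\lambda_j$ for each line element $u$ of $X$, with equality if $u$ is prescribed.*

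**Proof.** We prove the first sentence and part 1 by induction on $|A|$. A prescribed element consists of points and slope vertices of an open block, and possibly one gate of an intact row. None of these vertices is used by $A$, so the element is available. Adding it closes its own block. If it is attacking, it also raises the level of its target $Y$ from $j(Y)<J$ to $j(Y)+1$. In that case it has label $j(Y)$ and destroys exactly one intact row of $Y$. The other open blocks are unaffected. This completes the induction.

Since $A$ contains no element of $X$, part 1 shows that $A$ covers $r_{X,j'}$ and $p_{X,j',i}$ exactly when $j'<j$. This gives part 2. It also gives $f(u|A)\le\lambda_0-(\lambda_0-\lambda_j)=\lambda_j$ for each line element $u$ of $X$, with equality if $u$ is plain. If $u$ is prescribed and has target $Y$, then $Y$ is open and $u$ has label $j(Y)$. The same observation applied to $Y$ shows that the items $r_{Y,j(Y)}$ and $p_{Y,j(Y),i}$ are uncovered, so equality holds again. □

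**Lemma 2.4.** *Let $A$ be a regular set with $m\ge1$ open blocks. Let $z^*$ equal $1/(q-1)$ on the prescribed elements and zero elsewhere. Then $z^*$ is an optimum solution of LP($A$). Moreover, every feasible $z$ satisfies $|z|\le|z^*|=qm$, and equality implies that $P_X(0,b)$ has load one for every open $X$ and every $b\in\mathbb F_q$.*

**Proof.** We first check that each vertex lies in at most $q-1$ prescribed elements. A point lies on $q-1$ lines of nonzero slope. A slope vertex $S_X(a,s)$ lies on $q-|\sigma^{-1}(s)|\le q-1$ lines. A prescribed element containing the gate $G_Y(i,s)$ has intercept $\pi(i,s)$ and belongs to the unique block $X$ with $X^+=Y$, so there are at most $q-1$ such elements. Thus $z^*$ is feasible.

Each open block has $q(q-1)$ prescribed elements. Hence $|z^*|=qm$, and by Lemma 2.3 the objective value of $z^*$ is $\sum_{X\text{ open}}W_{j(X)}$.

For optimality we give a dual solution. In an open block of level $j$, give each point of an intact row the price $(1-j\tau/q)/q$. All other vertices have price zero. The prices sum to $\sum_{X\text{ open}}W_{j(X)}$. By Claim 2.2, every available element is an intact row or a line element of an open block. The prices on an intact row sum to $1-j\tau/q$. A line element contains one point of each of the $d-j$ intact rows of its block, so its prices sum to $\lambda_j$. By Lemma 2.3, these sums are at least the marginal values, and weak duality shows that $z^*$ is optimal.

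Finally, every available element contains exactly one of the $qm$ points $P_X(0,b)$ with $X$ open. Therefore $|z|$ is the sum of their loads, which proves the last statement. □

#### 2.2.2. Removing the dependence on tie-breaking

LP($A$) also has other optimum solutions, such as the set of intact rows. We exclude the unwanted ones by an arbitrarily small perturbation.

**Lemma 2.5.** *There is a weighted coverage function $h$ with the following property. Let $\delta>0$, and let $A$ be a regular set with an open block. Then every optimum solution of LP($A$) for the function $f+\delta h$ is supported on prescribed elements. Moreover, for each open block $X$ and each $b\in\mathbb F_q$, it gives total mass one to the elements of $X$ with intercept $b$.*

**Proof.** Let $N:=|\mathcal N|$. Let $R(B):=1$ if $B$ is regular, and $R(B):=0$ otherwise. For nonempty $U\subseteq\mathcal N$, let $g_U(B):=1$ if $B\cap U\ne\emptyset$, and $g_U(B):=0$ otherwise. By Möbius inversion, the functions $g_U$ form a basis of the set functions that vanish at $\emptyset$, and $R-1$ is such a function. Hence, for a sufficiently large $K>0$,
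$$h:=R-1+K\sum_{U\ne\emptyset}g_U$$
is a non-negative combination of the $g_U$. In other words, it is a weighted coverage function.

Let $A$ be regular and $u\notin A$. If $A+u$ is regular, then the last element added in its construction has stamp $|A|+1$. No element of $A$ has this stamp, so that element is $u$. Thus $A+u$ is regular if and only if $u$ is prescribed at $A$. Since $\sum_Ug_U(B)=2^N-2^{N-|B|}$, every feasible $z$ satisfies
$$\sum_uz(u)h(u|A)=K2^{N-|A|-1}|z|-\sum_{u\text{ not prescribed}}z(u).\tag{4}$$

By Lemma 2.4, the vector $z^*$ maximizes both (4) and the objective for $f$. Every optimum solution $z$ for $f+\delta h$ must therefore maximize (4) as well. This forces $z$ to be supported on prescribed elements and to satisfy $|z|=|z^*|$. By Lemma 2.4, each point $P_X(0,b)$ of an open block then has load one. The line elements containing this point are exactly those of $X$ with intercept $b$. □

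### 2.3. The expected value

Run RRGreedy on $f+\delta h$ with an arbitrary selection rule. By Lemma 2.5, it visits only regular sets. Each iteration closes one block, so there are exactly $n$ iterations.

Put $\mu_j:=c(d-j)$ for $j<J$, and $\mu_J:=0$. Suppose that $m\ge2$ blocks are open. By Lemma 2.5, the next element belongs to a given open block with probability $q/(qm)$. It has a given open block of level $j$ as its target with probability $\mu_j/(qm)$. Indeed, for $j<J$, each of the $d-j$ intact rows of that block corresponds to $c$ intercepts in the preceding open block, and each intercept has mass one.

Define positive numbers $V_J,\dots,V_0$ by
$$V_J:=\frac{W_J}q,\qquad(q+\mu_j)V_j=W_j+\mu_jV_{j+1}\quad(0\le j<J).\tag{5}$$

**Claim 2.6.** *The output $A$ satisfies $\mathbb E[f(A)]\le nV_0+\lambda_0$.*

**Proof.** For a regular set $B$, let $\Phi(B):=f(B)+\sum_{X\text{ open}}V_{j(X)}$. Adding a prescribed element of $X$ changes $\Phi$ by $\lambda_{j(X)}-V_{j(X)}$, plus $V_{j(Y)+1}-V_{j(Y)}$ if the element has target $Y$. When $m\ge2$ blocks are open, an open block of level $j$ thus contributes
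$$\frac1{qm}\big(W_j-qV_j+\mu_j(V_{j+1}-V_j)\big)$$
to the expected change, where the last term is absent for $j=J$. By (5), this contribution is zero.

After $n-1$ iterations, the expectation of $\Phi$ is therefore $\Phi(\emptyset)=nV_0$, and $f\le\Phi$. The last iteration increases $f$ by at most $\lambda_0$. □

**Claim 2.7.** *We have $V_0\le d/D$.*

**Proof.** Put $\kappa:=k+\gamma$, and let $j<J$. By the identity in (2), together with $d-j\ge W_j$ and $d-j-1\ge d-J$,
$$\mu_j(W_j-W_{j+1})=cW_j+\frac{c\tau(d-j)(d-j-1)}q\ge(c+\gamma)W_j.$$
Adding $qW_j$ to both sides and rearranging gives $(q+\mu_j)W_j\ge\kappa W_j+\mu_jW_{j+1}$. We divide this inequality by $\kappa$ and subtract it from (5) to obtain
$$V_j-\frac{W_j}\kappa\le\frac{\mu_j}{q+\mu_j}\Big(V_{j+1}-\frac{W_{j+1}}\kappa\Big).$$
We apply this for $j=0,\dots,J-1$ and use $W_0=d$, $W_J\le d-J$, and $\kappa-q=c+\gamma$. This yields
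$$V_0\le\frac d\kappa+\Pi\,W_J\Big(\frac1q-\frac1\kappa\Big)\le\frac d\kappa\Big(1+\Pi\Big(1-\frac Jd\Big)\frac{c+\gamma}q\Big)=\frac dD.\qquad\square$$

**Proof of Proposition 2.1.** Use the objective $f+\delta h$. Its optimum value is at least $nd$ by (3). By Claims 2.6 and 2.7, under every selection rule, the ratio of the expected output value to the optimum is at most
$$\frac1D+\frac1{nq}+\frac{\delta\,h(\mathcal N)}{nd}.$$
First choose $n$ so that the first two terms sum to less than $1/D'$. Then choose $\delta>0$ so small that the whole expression is less than $1/D'$.

Every singleton has positive $f$-value, so the curvature of $f+\delta h$ tends to that of $f$ as $\delta\to0$. The latter is at most $\alpha_0<\alpha$. Decreasing $\delta$ if necessary, we obtain curvature at most $\alpha$. □

### 2.4. Proof of Theorem 1.1

It remains to choose the parameters. Let $q$ be the largest prime power not exceeding $k-3$, and set
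$$c:=k-q,\qquad d:=\lfloor q/c\rfloor,\qquad J:=\lceil\log_2k\rceil,\qquad\varepsilon_k:=\frac{4(J+1)}d.$$
By Lemma 1.8, $c=O(k^{0.525})$, so $\varepsilon_k=O(k^{-0.475}\log k)$. If $k-3$ is a prime power, then $c=3$ and $\varepsilon_k=O((\log k)/k)$.

Let $k$ be large and $\varepsilon_k\le\alpha\le1$. In particular, $J<d$. Set $\tau:=\alpha-\varepsilon_k/2\in[0,1]$. Since $1+\tau/c\le4/3$, we have $\alpha_0\le\tau+\varepsilon_k/3<\alpha$. From $q-c<cd\le q$ we get
$$1\ge\gamma\ge\tau\Big(1-\frac{c(J+1)}q\Big)\ge\tau-\frac{J+1}d=\alpha-\frac{3\varepsilon_k}4.$$

Each factor of $\Pi$ is at most $1/2$, so $\Pi\le1/k$. Applying $1/(1+x)\ge1-x$ to (1) gives
$$D\ge k+\gamma-\frac{k+1}k\cdot\frac{c+1}q\ge k+\gamma-\frac2d>k+\alpha-\varepsilon_k.$$
The second inequality uses $(k+1)/k\le3/2$ and $(c+1)/q\le4/(3d)$. The third uses $J\ge2$. The theorem follows from Proposition 2.1 with $D':=k+\alpha-\varepsilon_k$. □

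## 3. A matching guarantee for bounded curvature functions

In this section we prove Theorem 1.2 and deduce Corollary 1.3. As in [1], we follow a shrinking part of an optimum solution through the execution. We record the marginal value of each of its elements at the moment when that element is discarded. These values bound the two sums in Lemma 1.7.

**Theorem 1.2.** *For all $k\ge2$ and $\alpha\in[0,1]$, we have $\rho(k,\alpha)\ge1/(k+\alpha)$.*

**Proof.** Let $T$ be an optimum solution. Let $u_i$ be the element drawn in iteration $i$, and let $A_i:=\{u_1,\dots,u_i\}$. Starting from $T_0:=T$, we construct random sets $T_i\subseteq T-A_i$ such that $A_i\cup T_i$ is a common independent set.

Condition on the history before iteration $i$ and on the solution $z$ selected in that iteration. For each $\ell\in[k]$, write $z=\sum_I\nu_{\ell,I}\chi^I$ as a convex combination of indicator vectors of independent sets of $\mathcal M_\ell/A_{i-1}$. Let $\phi_{\ell,I}:I\to T_{i-1}+\bot$ be the map given by Lemma 1.6 in this matroid.

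After $u_i$ is drawn, choose for each $\ell$ a set $I_\ell\ni u_i$, taking $I$ with probability $\nu_{\ell,I}/z(u_i)$. Define
$$T_i:=T_{i-1}-\{\phi_{\ell,I_\ell}(u_i):\ell\in[k]\}.$$
By Lemma 1.6, the set $A_i\cup T_i$ is independent in every matroid, and $u_i\notin T_i$. Give each $o\in T_{i-1}-T_i$ the *charge* $f(o|A_{i-1})$.

Fix $\ell$. For $u\in I$, the event $(u_i,I_\ell)=(u,I)$ has probability $\nu_{\ell,I}/|z|$. Each $o\in T_{i-1}$ has at most one preimage under each $\phi_{\ell,I}$, so matroid $\ell$ discards $o$ with probability at most $1/|z|$. The expected charge in iteration $i$ is therefore at most
$$\frac k{|z|}\sum_{o\in T_{i-1}}f(o|A_{i-1})\le\frac k{|z|}\sum_uz(u)f(u|A_{i-1})=k\,\mathbb E[f(u_i|A_{i-1})].$$
The inequality holds because $\chi^{T_{i-1}}$ is feasible for LP($A_{i-1}$). We take expectations and sum over $i\le|\mathcal N|$, counting zero charge and zero gain after termination. The total charge $C$ then satisfies $\mathbb E[C]\le k\,\mathbb E[f(A)]$.

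The output $A$ is maximal, so every element of $T$ is eventually discarded. By submodularity, the charge of $o\in T-A$ is at least $f(o|A)$. An element $u_i\in A\cap T$ is discarded no later than iteration $i$, so its charge is at least $f(u_i|A_{i-1})$. Lemma 1.7 now gives $f(T)\le\alpha f(A)+C$. Taking expectations, we obtain $f(T)\le(k+\alpha)\,\mathbb E[f(A)]$. □

**Proof of Corollary 1.3.** For large $k$ and $\alpha\in[\varepsilon_k,1]$, Theorems 1.1 and 1.2 give
$$k+\alpha-\varepsilon_k\le\frac1{\rho(k,\alpha)}\le k+\alpha.$$
This proves the first statement. The left-hand side exceeds $k-1+2\alpha$ when $\alpha<1-\varepsilon_k$, which proves the second.

For the last statement, apply Proposition 2.1 with $q=37$, $c=3$, $d=12$, $J=3$, and $\tau=0$. Then $k=40$, $\alpha_0=1/3$, and $\gamma=0$. Furthermore,
$$\Pi=\frac{36\cdot33\cdot30}{73\cdot70\cdot67}<0.105,\qquad D=\frac{40}{1+9\Pi/148}>39.74.$$
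Hence $\rho(40,0.35)\le1/39.74$, whereas the conjectured factor is $1/39.7$. □

## 4. Conclusions and open problems

We showed that, for every fixed $\alpha\in(0,1]$, the expected approximation factor of RRGreedy is $1/(k+\alpha-o(1))$ as $k\to\infty$. Up to the vanishing term, this is the classical guarantee of Greedy.

Our construction needs positive curvature in order to lower the values of the lines after a hit from outside. It therefore leaves open the linear case of the conjecture of [1]: is $\rho(k,0)\ge1/(k-1)$? If so, then whenever $k-3$ is a prime power, $1/\rho(k,\alpha)$ rises by at least $1-o(1)$ as $\alpha$ moves from $0$ to $O((\log k)/k)$.

The conjecture also remains open for small $k$, and we have not tried to minimize the value $k=40$. For two matroids and unrestricted curvature, the factor lies between $1/3$ and $1-e^{-1/2}$. Is either endpoint the true value?

## Appendix A

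### A.1. An upper bound for every number of matroids

We adapt the familiar product example for Greedy under a cardinality constraint (cf. [16]).

**Proof of Theorem 1.4.** Let $n\ge2$ and $p:=1/(kn-1)$. For $i\in[n]$ and $\ell\in[k]$, let $v_{i,\ell}$ be a vertex in side $\ell$. The elements are the edges $o_i:=\{v_{i,1},\dots,v_{i,k}\}$ and the one-vertex edges $e_{i,\ell}:=\{v_{i,\ell}\}$.

Let $O:=\{o_1,\dots,o_n\}$. Let $g(B)$ be the number of indices $i$ such that $B$ contains some $e_{i,\ell}$, and define
$$f(B):=1-\Big(1-\frac{|B\cap O|}n\Big)(1-p)^{g(B)}.$$
To see that $f$ is a weighted coverage function, take a uniform random index $\xi\in[n]$ and events $Z_1,\dots,Z_n$ of probability $p$, all mutually independent. Let $o_i$ cover the event $\{\xi=i\}$, and let each $e_{i,\ell}$ cover $Z_i$. Then $f(B)$ is the probability of the union of the events covered by $B$. Since $O$ is a matching, $\mathrm{OPT}=f(O)=1$.

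Suppose that $A\cap O=\emptyset$ and that $o_i$ is available. Then all $e_{i,\ell}$ are available, and
$$\sum_{\ell=1}^kf(e_{i,\ell}|A)=kp(1-p)^{g(A)}>\frac1n(1-p)^{g(A)}=f(o_i|A).$$
If a feasible $z$ has $z(o_i)>0$, we can add $z(o_i)$ to each $z(e_{i,\ell})$ and then set $z(o_i)$ to zero. This preserves all loads and strictly increases the objective. Hence every optimum solution vanishes on $O$, and by induction RRGreedy never draws an element of $O$.

The output is a maximal matching, so it consists of all the elements $e_{i,\ell}$. Its value is $1-(1-p)^n$, which tends to $1-e^{-1/k}$ as $n\to\infty$. □
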